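# Limits of Visit-Count Learning Rates in Asynchronous Q-Learning: Exponential Lower Bounds and a Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Visit counts are the usual way to set the learning rates of asynchronous Q-learning when the quality of exploration is unknown. For a stationary behavior policy, Li, Wei, Chi, Gu and Chen gave a count-based schedule that is as efficient as their tuned constant rate. We show that this guarantee cannot be extended to epsilon-greedy exploration.

Let $H$ be the effective horizon. We construct an MDP with two actions and at most $H$ states on which the cover time of epsilon-greedy Q-learning is polynomial in $H$, yet constant accuracy takes $e^{\Omega(H)}$ samples. The lower bound applies to the schedule of Li et al., to the standard rate $(H+1)/(H+\text{count})$, and to every polynomial rescaling of $1/\text{count}$.

We also determine what monotone functions of the visit counts can achieve. Up to logarithms and polynomial factors in the horizon and the table size, a sample complexity of $t_{\mathsf{cover}}^{\alpha}\,\varepsilon^{-\beta}$ is attainable if and only if
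$$\frac1\alpha+\frac2\beta\le 1 .$$
Counting completed covering rounds removes this obstruction. It gives $\widetilde O(t_{\mathsf{cover}}H^4/\varepsilon^2)$ under any behavior, without knowledge of $t_{\mathsf{cover}}$ or $\varepsilon$.

## 1 Introduction

Q-learning (Watkins and Dayan, 1992) estimates the optimal Q-function of a Markov decision process (MDP) from a single trajectory, updating one state-action pair at a time. Its efficiency depends on how often the trajectory reaches each pair and on how the learning rates decay. The first is rarely known in advance, so the learning rates are commonly computed from visit counts.

For stationary behavior policies this practice is well founded. Write $H=1/(1-\gamma)$ for the effective horizon. Li et al. (2022) proved that a constant learning rate, tuned to the accuracy $\varepsilon$, needs $\widetilde O(t_{\mathsf{cover}}H^5/\varepsilon^2)$ samples. Here $t_{\mathsf{cover}}$ is the time needed to visit every pair. They also proved the bound
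$$\widetilde O\Big(\frac{H^5}{\mu_{\min}\varepsilon^2}+\frac{Ht_{\mathsf{mix}}}{\mu_{\min}}\Big),\tag{1}$$
where $\mu_{\min}$ is the smallest stationary probability and $t_{\mathsf{mix}}$ is the mixing time. Their Theorem 3 attains (1) with a schedule driven by the smallest visit count, which needs none of $\varepsilon$, $\mu_{\min}$ and $t_{\mathsf{mix}}$. They closed by asking whether their techniques extend to more elaborate exploration schemes.

The most common such scheme is epsilon-greedy exploration. It is known to fail when some states take exponentially long to reach. If that is its only weakness, a small cover time should restore polynomial guarantees. This leads to our question:

> *When epsilon-greedy exploration visits every state-action pair frequently, do count-based learning rates remain efficient?*

### 1.1 Main contributions

The answer is negative. We write $\xi$ for the exploration rate and reserve $\varepsilon$ for the accuracy.

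**An exponential lower bound.** We give a chain MDP on which $\xi$-greedy Q-learning has cover time $\mathrm{poly}(H)$, whatever learning rates it uses. Suppose the rates are at most $\mathrm{poly}(H)$ divided by the smallest visit count. Then the error remains at least $1/4$ for $\xi^{-H/64}$ steps (Theorem 1 and Corollary 1). No adversary schedules the samples: the algorithm's own greedy choices cause the delay.

**A sharp trade-off.** Slower decay avoids the exponential delay but worsens the dependence on $\varepsilon$. Theorem 2 identifies all exponent pairs attainable by monotone functions of the counts. In particular, no such rule combines the rate $\varepsilon^{-2}$ with a polynomial dependence on the cover time.

**A schedule that avoids the trade-off.** A learning rate that decays with the number of completed covering rounds attains $\widetilde O(t_{\mathsf{cover}}H^4/\varepsilon^2)$ under every behavior (Theorem 3). It is therefore polynomial on our hard instance.

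**Comparisons with past results.** Even-Dar and Mansour (2003) bounded the sample complexity of count-based rates in terms of the cover time, allowing nonstationary behavior. Their bounds contain the terms $t_{\mathsf{cover}}^{\widetilde O(H)}$ and $t_{\mathsf{cover}}^{1/(1-\omega)}$. Our lower bounds show that both forms of dependence occur, already under $\xi$-greedy exploration. See Table 1.

| Learning rate | Upper bound | Lower bound under $\xi$-greedy (this paper) |
|---|---|---|
| $1/K$ | $t_{\mathsf{cover}}^{\widetilde O(H)}\varepsilon^{-2}$ (Even-Dar and Mansour) | $t_{\mathsf{cover}}^{\Omega(H)}$ |
| $(H+1)/(H+K)$ | | $t_{\mathsf{cover}}^{\Omega(H)}$ |
| Adaptive schedule of Li et al. | (1), for stationary behavior | $t_{\mathsf{cover}}^{\Omega(H)}$ |
| $K^{-\omega}$, $0<\omega<1$ | $t_{\mathsf{cover}}(H^3/\varepsilon^2)^{1/\omega}+(Ht_{\mathsf{cover}})^{1/(1-\omega)}$ (Theorem 3) | $t_{\mathsf{cover}}^{1/(1-\omega)-o(1)}$ |
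| Round-based | $t_{\mathsf{cover}}H^4/\varepsilon^2$ (Theorem 3) | |

*Table 1. Sample complexities up to logarithms. $K$ is the visit count of the updated pair. The lower bounds hold at constant accuracy. The first three take $\xi=1/H$, and they are $e^{\Omega(H)}$ for fixed $\xi$.*

### 1.2 Paper organization and notation

Section 2 sets up the model. Sections 3 and 4 state the lower and upper bounds, and Section 5 reviews related work. Sections 6–8 contain the analysis, and Section 9 concludes. Three technical lemmas are proved in the appendix.

We write $y_+=\max\{y,0\}$ and $\mathbf 1$ for the all-one vector. The notation $\widetilde O$ hides logarithmic factors. We have not optimized the powers of $H$ in the lower bounds.

## 2 Models and background

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, discount factor $\gamma$, and rewards $r:\mathcal X\to[0,1]$, where $\mathcal X=\mathcal S\times\mathcal A$. Its optimal value functions are $Q^\star$ and $V^\star$.

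**Q-learning.** Write $x_t=(s_t,a_t)$ and $V_t(s)=\max_aQ_t(s,a)$. At time $t\ge1$ the algorithm changes only the entry $x_{t-1}$:
$$Q_t(x_{t-1})=(1-\eta_t)Q_{t-1}(x_{t-1})+\eta_t\big(r(x_{t-1})+\gamma V_{t-1}(s_t)\big).\tag{2}$$
Let $\mathcal F_t$ be the history up to and including $s_t$. The learning rate $\eta_t\in[0,1]$ may be any function of $\mathcal F_{t-1}$ and $a_{t-1}$. The visit counts are
$$K_t(x)=\#\{0\le i<t:x_i=x\},\qquad K_t^{\min}=\min_xK_t(x).$$

**Behavior and cover time.** Actions may depend on the whole history. Under *$\xi$-greedy* behavior, $a_t$ is uniformly random with probability $\xi$. Otherwise it is the *greedy* action, meaning the lowest-indexed maximizer of $Q_t(s_t,\cdot)$.

The cover time $t_{\mathsf{cover}}$ is the least integer $\ell$ such that, for every $t$,
$$\mathbb P\big(\{x_t,\dots,x_{t+\ell-1}\}=\mathcal X\mid\mathcal F_t\big)\ge1/2\quad\text{almost surely}.$$

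**Initialization.** Our upper bounds allow any $Q_0$ with entries in $[0,H]$. Our lower bounds take $Q_0\equiv H/2$. This is zero initialization after centering the rewards: the table $q_t=2Q_t-H$ starts at zero and follows (2) with rewards $2r-1$. Remark 1 covers other constant initial values.

**Count-bounded rates.** Let $c\ge1$ and $0<\omega\le1$. We call the rates *$(c,\omega)$-count-bounded* if
$$\eta_t\le c\,(K_t^{\min})^{-\omega}\qquad\text{whenever }K_t^{\min}\ge1\text{ and }t\le(2H)^H.\tag{3}$$
This is only an upper bound, and it covers the standard choices.

- The rate $K_t(x_{t-1})^{-\omega}$ satisfies (3) with $c=1$.
- The rate $(H+1)/(H+K_t(x_{t-1}))$, whose form goes back to Jin et al. (2018), satisfies (3) with $(c,\omega)=(2H,1)$.
- The schedule of Li et al. (2022, Section 3.4) is
$$\eta_t=\min\Big\{1,\;c_\eta\exp\Big\lfloor\log\frac{H\log t}{\gamma^2\widehat\mu_t\,t}\Big\rfloor\Big\}.\tag{4}$$
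Here $c_\eta$ is a constant, and $\widehat\mu_t$ lies within a factor $3$ of $K_t^{\min}/t$ once $K_t^{\min}\ge1$. Hence $\eta_t\le3c_\eta H\log t/(\gamma^2K_t^{\min})$, and (3) holds with $(c,\omega)=(H^3,1)$ for large $H$.

## 3 Lower bounds for $\xi$-greedy Q-learning

### 3.1 The hard instance

Fix positive integers $d$ and $J$, and put $n=4Jd$. The MDP $\mathcal M_{d,J}$ has states $0,1,\dots,n$ and actions $1,2$. We call $d,3d,\dots,n-d$ the *checkpoints*; there are $2J$ of them. The table gives the centered rewards $2r-1$.

| State | Action 1 | Action 2 |
|---|---|---|
| $0<s<n$ | move to $s-1$, reward $0$ | move to $s+1$, reward $-1/H$ |
| $0$ | stay, reward $0$ | restart, reward $-1$ |
| $n$ | stay, reward $1/H$ | restart, reward $-1$ |

A *restart* moves to a uniformly random checkpoint. Every state lies within distance $d$ of a checkpoint, which keeps the cover time small.

### 3.2 An exponential lower bound

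**Theorem 1.** *There is a universal constant $H_0$ with the following property. Let $H\ge H_0$, $\xi\in[1/H,1/2]$ and $16Jd\le H$, and put*
$$\kappa=\frac{2-\xi}{\xi},\qquad L=H^5\kappa^d .$$
*Run $\xi$-greedy Q-learning on $\mathcal M_{d,J}$ from any initial state.*

*(i) For every choice of learning rates, $t_{\mathsf{cover}}\le L$, and the greedy policy changes at most $H$ times.*

*(ii) Suppose the rates are $(c,\omega)$-count-bounded and $\Gamma:=L/(cH^{20})\ge1$. Then, with probability at least $1-3/H$,*
$$\|Q_t-Q^\star\|_\infty\ge\tfrac14\qquad\text{for all }t\le\Gamma^{\,1+\omega+\cdots+\omega^{J-1}}.$$
*At all these times the greedy policy is at least $1/4$-suboptimal from state $1$.*

**Corollary 1.** *Let $H\ge H_0$, $\xi\in[1/H,1/2]$ and $1\le c\le e^{H/50}$. There is an MDP with two actions and at most $H$ states on which $\xi$-greedy Q-learning always has $t_{\mathsf{cover}}\le2c^2H^{41}$. With any $(c,1)$-count-bounded rates, with probability at least $1-3/H$,*
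$$\|Q_t-Q^\star\|_\infty\ge\tfrac14\qquad\text{for all }t\le\xi^{-H/64}.$$

We discuss several implications.

**The mechanism.** Information about the reward at $n$ spreads leftward as a front. The greedy policy moves right on one side of the front and left on the other, so the trajectory drifts away from the one place where learning is needed.

When the front is midway between two checkpoints, it is visited only once in about $\kappa^d$ steps. The counts there are nevertheless large, because those states were visited often while the front was elsewhere. The learning rates are therefore small. For $\omega=1$, crossing successive midpoints multiplies the elapsed time again and again.

**Linear rates.** For $c=\mathrm{poly}(H)$ and $\xi=1/H$, the bound in Corollary 1 is $t_{\mathsf{cover}}^{\Omega(H)}$. This applies to schedule (4). Li et al. report a stored earlier iterate with that schedule, and this does not help, since every earlier iterate is inaccurate too.

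**Polynomial rates.** Fix $\xi$ and $\omega<1$, and take $J=\lceil\log H\rceil$ and $d=\lfloor H/(16J)\rfloor$. As $H\to\infty$, Theorem 1 shows that the rate $K^{-\omega}$ needs $L^{1/(1-\omega)-o(1)}$ samples. The exponent $1/(1-\omega)$ cannot be lowered, even at the price of a polynomial factor in $H$.

**Remark 1.** Any constant initial value $\theta H$ with $0<\theta<1$ can be used. Take the rewards to be $\theta+\min\{\theta,1-\theta\}$ times the entries of the table above, the constant $\theta$ being added after the scaling. The trajectory has the same law, and the threshold $1/4$ becomes $\frac12\min\{\theta,1-\theta\}$.

### 3.3 The trade-off between cover time and accuracy

A *monotone count rule* sets $\eta_t=F_{x_{t-1}}(K_t)$, where each $F_x$ maps the vector of all counts to $[0,1]$ and is nonincreasing in every coordinate. The functions may depend on $\mathcal S$, $\mathcal A$, $\gamma$ and $\xi$. This class includes all nonincreasing functions of the local count, of the smallest count, and of the time $t$.

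Fix $\xi\in(0,1/2]$ and $\alpha,\beta>0$. We say that a rule *has exponents $(\alpha,\beta)$* if there is a constant $p$ with the following property. For every MDP, every $\varepsilon\in(0,1]$ and every $\delta\in(0,1/2]$, $\xi$-greedy Q-learning started from $Q_0\equiv H/2$ satisfies $\mathbb P(\|Q_T-Q^\star\|_\infty>\varepsilon)\le\delta$ whenever
$$T\ge\big(2H|\mathcal X|\log(2T/\delta)\big)^p\,t_{\mathsf{cover}}^{\alpha}\,\varepsilon^{-\beta}.\tag{5}$$

**Theorem 2.** *A monotone count rule with exponents $(\alpha,\beta)$ exists if and only if $1/\alpha+2/\beta\le1$.*

The rule in this theorem does not know $\varepsilon$ or $T$. A constant rate tuned to $\varepsilon$ achieves the scaling $t_{\mathsf{cover}}\varepsilon^{-2}$. Theorem 2 measures the cost of replacing that tuning by visit counts.

## 4 Extension: round-based learning rates

Split the trajectory into consecutive *rounds*, each ending as soon as it contains every pair. Let $R_t$ be the index of the round containing $x_{t-1}$. Tracking it takes one counter and one bit per pair. Set
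$$\eta_t=\min\Big\{1,\ \frac{24H\log(R_t+1)}{R_t}\Big\}.\tag{6}$$

**Theorem 3.** *Consider any behavior with finite cover time. Let $0<\varepsilon\le H$, $0<\delta<1$ and $\iota=\log(8|\mathcal X|T/\delta)$. Then $\|Q_T-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$ in each of the following cases.*

*(a) The rates are $\eta_t=K_t(x_{t-1})^{-\omega}$ with $0<\omega<1$, and*
$$T\ge8t_{\mathsf{cover}}\,\iota\,\big(128H^3\iota/\varepsilon^2\big)^{1/\omega}+\big(36Ht_{\mathsf{cover}}\,\iota^2\big)^{1/(1-\omega)}.$$

*(b) The rates are given by (6), and $T\ge Ct_{\mathsf{cover}}H^4\iota^3/\varepsilon^2$ for a universal constant $C$.*

Part (a) supplies the achievability half of Theorem 2. Part (b) has exponents $(1,2)$. It escapes Theorem 2 because $R_t$ depends on the order of the visits, which the counts do not record.

## 5 Related works

**Stationary behavior.** After the work of Qu and Wierman (2020) and Li et al. (2022), Li et al. (2024) sharpened the horizon dependence to $H^4$ and proved a matching lower bound for Q-learning. Peng (2026) reduced the burn-in to an additive hitting time. He also calibrated a constant rate from the smallest count in a pilot run with a known budget. These results concern a fixed behavior policy.

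**Changing behavior.** Tsitsiklis (1994) proved almost sure convergence under adaptive sampling. For the rate $K^{-\omega}$ with $\omega\in(1/2,1)$, Even-Dar and Mansour (2003) obtained
$$\widetilde O\big((t_{\mathsf{cover}}^{1+3\omega}H^4/\varepsilon^2)^{1/\omega}+(Ht_{\mathsf{cover}})^{1/(1-\omega)}\big).$$
Theorem 3(a) improves the first term, and Theorem 1 shows that the cover-time exponent in the second is sharp. Nanda and Chen (2025) and Singh et al. (2026) give finite-time upper bounds for smoothed versions of epsilon-greedy exploration.

**Earlier exponential lower bounds.** The rate $1/K$ is known to be exponentially slow in $H$ even with one state (Even-Dar and Mansour, 2003; see also Szepesvári, 1998). Rescaling the rate by $H$ repairs that example (Wainwright, 2019), whereas ours survives every polynomial rescaling.

Chains such as RiverSwim (Strehl and Littman, 2008) and Deep Sea (Osband et al., 2019) defeat dithering exploration by making the goal hard to reach. We borrow their geometry, including Deep Sea's small charge for moving right, and add checkpoints to remove that difficulty. We know of no earlier example in which epsilon-greedy Q-learning with rescaled linear rates is exponentially slow despite a polynomial cover time.

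**Ideas used in the upper bounds.** Lemma 3 below uses monotone comparison (Wainwright, 2019) with two fixed envelopes, as in Peng (2026). Its quadratic correction is a form of the total-variance argument of Azar et al. (2013), and Peng uses a closely related certificate. We adapt this method to adaptive behavior and random learning rates. A counter that advances after each complete cover appears in asynchronous speedy Q-learning (Azar et al., 2011).

## 6 Analysis of the hard instance

This section proves Theorem 1 and Corollary 1. Throughout, $H$ exceeds a universal constant. Let $\nu=\xi/2$, so that the greedy action has probability $1-\nu$. We repeatedly use
$$\frac1{2H}\le\nu\le\frac14,\qquad\kappa=\frac{1-\nu}{\nu}\in[3,2H],\qquad n\le\frac H4,\qquad 2J\le\frac H8 .$$
We work with the centered tables $q_t=2Q_t-H$ and $v_t=2V_t-H$. The states $1,\dots,n-1$ are called *interior*.

### 6.1 The front and the trajectory

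The first lemma holds on every sample path and for all learning rates.

**Lemma 1.** *We have $0\le v_t\le1$, and there is a front $f_t\in\{1,\dots,n+1\}$ such that $v_t(s)>0$ exactly when $s\ge f_t$. Moreover:*

*(a) Action 1 is greedy at $0$ and $n$. At an interior state $s$, the greedy action moves right if $s\ge f_t$ and left otherwise.*

*(b) If $s\ge f_t$ is interior, then $v_t(s)=q_t(s,2)$ and $v_t(s+1)>1/H$.*

*(c) $f_t\in\{f_{t-1},f_{t-1}-1\}$. If the front moves to an interior state $s$ at time $t$, then $x_{t-1}=(s,2)$.*

**Lemma 2.** *The following hold conditionally on the history at any finite stopping time $t$.*

*(a) Suppose $s_t$ is interior, and $s$ equals $s_t$ or lies in the greedy direction from it. Then $s$ is reached within $12n$ steps with probability at least $1/2$.*

*(b) Suppose $s_t$ is interior and $|s-s_t|\le d$. Then $s$ is reached within $12n$ steps with probability at least $\kappa^{-d}/2$.*

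*(c) For each checkpoint, a restart to that checkpoint occurs within $12n+1$ steps with probability at least $\nu/(4J)$.*

### 6.2 Proof of Theorem 1(i)

The bound on policy changes follows from Lemma 1(a) and (c).

Put $b=24n+2$, so that $b+1\le7H$. Fix a pair $(s,a)$. The trajectory can restart at a checkpoint within distance $d$ of $s$, travel to $s$, and take action $a$. By Lemma 2, every block of $b$ steps therefore contains $(s,a)$ with conditional probability at least
$$\frac{\nu}{4J}\cdot\frac{\kappa^{-d}}2\cdot\nu\ \ge\ \frac{\kappa^{-d}}{2H^3}.\tag{7}$$
There are at most $H$ pairs. Hence $\lceil2H^3\kappa^d\log(2H)\rceil$ blocks cover all of them with probability at least $1/2$. These blocks have total length at most $H^5\kappa^d=L$. ∎

**Remark 2.** Take $\xi=1/H$ and freeze any one of the behavior policies that the algorithm uses. Then (7) still holds, and it gives $1/\mu_{\min}\le2bH^3\kappa^d\le L$.

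From any initial pair, the frozen chain reaches the pair $(0,1)$ by time $b$ with probability at least $\kappa^{-d}/(2H^3)$. It then remains there until time $b+1$ with probability at least $(1-\nu)^{7H}\ge1/40$. This minorization gives $t_{\mathsf{mix}}\le L$. Thus (1) fails for schedule (4) under $\xi$-greedy behavior, even if $\mu_{\min}$ and $t_{\mathsf{mix}}$ are given their worst values over all policies in use.

### 6.3 Proof of Theorem 1(ii)

The assumption $\Gamma\ge1$ gives $\kappa^d\ge H^{15}$. Let $k$ be the least integer with $\kappa^k\ge H$. Then $\kappa^k\le2H^2$, so $k<d$. Put $T_\infty=(2H)^H$.

#### Stages

For $1\le j\le2J-1$, define the midpoint and segment
$$y_j=n-2jd,\qquad I_j=\{s:\ y_j-d<s<y_j+d\}.$$
The segments are disjoint, and the states $y_j\pm d$ are checkpoints. Define the following quantities, with a time set to $\infty$ if its event never occurs.

- $\rho_j$ is the first time at which $f_t=y_j$.
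- $\sigma_j$ is the first time $t>\rho_j$ at which $x_{t-1}$ is a restart.
- $w_j=f_{\sigma_j}-1$.
- $\tau_j$ is the first time at which $f_t=w_j-1$.

*Stage $j$* is the interval $[\sigma_j,\tau_j)$, and its length is $D_j$. It begins at a checkpoint, and $f_t\in\{w_j,w_j+1\}$ throughout it. We now define three events, each with probability at least $1-1/H$.

#### Step 1: each stage takes place near a midpoint

Let $E_1$ be the event that, for every $j$, the front does not reach $y_j-k$ by time $\sigma_j$.

Suppose the front has just moved to $g$, where $y_j-k<g\le y_j$. By Lemma 1(c), the trajectory is at $g+1$. For the front to move again before a restart, the trajectory must reach $g-1$ before it reaches $n$.

All interior states $s\ge g$ point right from now on. By the gambler's ruin bound, this has conditional probability at most $\kappa^{-2}$. Applying the bound $k$ times gives
$$\mathbb P(E_1^c)\le2J\kappa^{-2k}\le1/H .$$

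On $E_1$, whenever $\sigma_j<\infty$ we have
$$y_j-k\le w_j\le y_j-1.\tag{8}$$
In particular, $w_j$ is at distance at least $d-k$ from every checkpoint, and $w_j-1$ is interior. The stages occur in the order $1,2,\dots$ and are disjoint.

#### Step 2: the front is rarely visited

Condition on $\mathcal F_{\sigma_j}$, and suppose that $\sigma_j<\infty$ and (8) holds. Let $N_j(u)$ be the number of visits to $w_j$ during the first $u$ steps of the stage, stopping at $\tau_j$.

Consider $\phi(s)=\kappa^{-|s-w_j|}$. During the stage, its conditional expected increment is as follows.

- At an interior state other than $w_j$, the greedy action points away from $w_j$. Since $(1-\nu)/\kappa+\nu\kappa=1$, the expected increment is zero.
- At $w_j$, the increment is $1/\kappa-1\le-2/3$.
- At $0$ and $n$, the increment is at most $\kappa^{k-d}$, because the trajectory either stays or moves to a checkpoint.

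The initial value of $\phi$ is at most $\kappa^{k-d}$, and $\phi\ge0$. Summing the increments gives, for $u\ge1$,
$$\mathbb E N_j(u)\le\tfrac32(u+1)\kappa^{k-d}\le6H^2u\,\kappa^{-d}.$$

Apply Markov's inequality with factor $H^4$ to each $j$ and each power of two $u\le2T_\infty$. There are at most $H^3$ such choices. Rounding a general $u$ up to a power of two, we obtain an event $E_2$ with probability at least $1-1/H$. On $E_2$, every stage satisfying (8) obeys
$$N_j(u)\le H^7\kappa^{-d}\,u\qquad\text{for }1\le u\le T_\infty.\tag{9}$$

#### Step 3: pairs outside the current segment are visited often

Put $B=\lceil H^6\rceil$. Let $E_3$ be the following event. For every $j$, consider any window of $B$ steps that starts by time $T_\infty$ and throughout which
$$y_j-d<f_t\le y_j+d.\tag{10}$$
Then the window contains every pair $(s,a)$ with $s\notin I_j$.

To bound its probability, fix such a pair. Choose the checkpoint $y_j-d$ if $s$ is to the left of $I_j$, and $y_j+d$ otherwise. While (10) holds, $s$ equals this checkpoint or lies in the greedy direction from it.

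By Lemma 2(c) and (a), each block of $b$ steps contains either $(s,a)$ or a violation of (10), with conditional probability at least
$$\frac{\nu}{4J}\cdot\frac12\cdot\nu\ge\frac1{2H^3}.$$
A window contains at least $H^5/8$ disjoint blocks, so it fails for this pair with probability at most $e^{-H^2/16}$. A union bound over segments, pairs and starting times gives
$$\mathbb P(E_3^c)\le H^2(T_\infty+1)e^{-H^2/16}\le1/H .$$

#### Step 4: a recursion for the stage lengths

Work on $E_1\cap E_2\cap E_3$, and put $G_i=\Gamma^{1+\omega+\cdots+\omega^{i-1}}$. The sequence $G_i$ is nondecreasing, and $G_J\le\kappa^{dJ}\le T_\infty$.

Suppose, for a contradiction, that $v_t(1)>0$ at some time $t\le G_J$. Then the front has reached state $1$, so all $2J-1$ stages have ended by time $t$.

At the start of stage $j$ we have $q_{\sigma_j}(w_j,2)\le0$. At its end we have $v_{\tau_j}(w_j-1)>0$, so Lemma 1(b) gives $q_{\tau_j}(w_j,2)>1/H$.

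Every update target is at most $1$. An update with rate $\eta$ therefore raises the positive part of this entry by at most $\eta$. Writing $\eta^{(j)}=\max_{\sigma_j<i\le\tau_j}\eta_i$ and using (9), we get
$$\frac1H<N_j(D_j)\,\eta^{(j)}\le H^7\kappa^{-d}D_j\,\eta^{(j)}.\tag{11}$$
Since $\eta^{(j)}\le1$, every stage satisfies
$$D_j\ge\kappa^d/H^8\ge\max\{\Gamma,B\}.$$

By (8), condition (10) holds throughout stage $j$. On $E_3$, every pair with state outside $I_j$ is thus visited at least $\lfloor D_j/B\rfloor\ge D_j/H^7$ times during that stage.

No state belongs to both $I_{j-1}$ and $I_{j-2}$. Consequently, for $j\ge3$,
$$K_{\sigma_j}^{\min}\ge\min\{D_{j-1},D_{j-2}\}/H^7.$$
Combining this with (3) and (11) yields
$$D_j\ \ge\ \frac{\kappa^d}{cH^{15}}\min\{D_{j-1},D_{j-2}\}^{\omega}\ =\ \Gamma\min\{D_{j-1},D_{j-2}\}^{\omega}.$$
Since $D_1,D_2\ge\Gamma$, induction gives $D_j\ge G_{\lceil j/2\rceil}$. Therefore
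$$t\ge\tau_{2J-1}>D_{2J-1}\ge G_J,$$
which is a contradiction. Hence $v_t(1)=0$ for all $t\le G_J$.

#### Step 5: the resulting error

From state $1$, moving right to $n$ and then staying has centered value at least
$$\gamma^n-n/H\ge1-2n/H\ge1/2.$$
While $v_t(1)=0$, the greedy policy moves from $1$ to $0$ and stays there, which has centered value $0$. Undoing the centering divides both gaps by two. This proves Theorem 1(ii). ∎

### 6.4 Proof of Corollary 1

Let $d$ be the least positive integer with $H^5\kappa^d\ge c^2H^{40}$. Then
$$L\le2c^2H^{41},\qquad\Gamma\ge\sqrt L\ge\kappa^{d/2}.$$
Since $3^d\le L$ and $c\le e^{H/50}$, we have $16d\le H$ after enlarging $H_0$ if necessary.

Take $J=\lfloor H/(16d)\rfloor\ge H/(32d)$. Then $\Gamma^J\ge\kappa^{H/64}\ge\xi^{-H/64}$, and Theorem 1 applies. ∎

## 7 Analysis of the upper bounds

Both parts of Theorem 3 follow from one lemma. Define
$$\bar\eta=\frac{\varepsilon^2}{128H^3\iota},\qquad M=\Big\lceil2H\log\frac{2H}\varepsilon\Big\rceil.$$
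Call a time interval a *sweep* if, for every pair, the learning rates of its updates in that interval sum to at least $1$.

**Lemma 3.** *For any behavior and any learning rates, the following holds with probability at least $1-\delta/2$. If there is a time $t_0$ such that $\eta_t\le\bar\eta$ on $(t_0,T]$, and this interval contains $M$ disjoint sweeps, then $\|Q_T-Q^\star\|_\infty\le\varepsilon$.*

**Proof of Theorem 3.** Let $\ell=t_{\mathsf{cover}}\lceil\log_2(2T/\delta)\rceil\le2t_{\mathsf{cover}}\iota$. By the definition of the cover time and a union bound, with probability at least $1-\delta/2$ every window of $\ell$ steps within the first $T$ steps contains every pair. We work on this event and the event of Lemma 3.

*(a)* Take $t_0=\lceil T/2\rceil$. After $t_0$, every count is at least $T/(4\ell)$. The first term in the sample size therefore gives $\eta_t\le(4\ell/T)^\omega\le\bar\eta$.

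All rates are at least $T^{-\omega}$, so every interval of length $\ell\lceil T^\omega\rceil\le2\ell T^\omega$ is a sweep. Since $T\ge2H/\varepsilon$, we have $M\le3H\iota$. The second term in the sample size then gives $2M\ell T^\omega\le T/3\le T-t_0$, and Lemma 3 applies.

*(b)* Put $N=R_T$. Then $N\ge T/\ell\ge(C/2)H^4\iota^2/\varepsilon^2$. Let $t_0$ be the start of round $\lceil N/2\rceil$, and put $\eta_*=24H\log(N+1)/N$. For large $C$, all rates after $t_0$ lie in $[\eta_*,2\eta_*]$, and $2\eta_*\le\bar\eta$.

There are $\lfloor N/2\rfloor\ge N/3$ complete rounds after $t_0$. Any $\lceil1/\eta_*\rceil\le2/\eta_*$ consecutive ones form a sweep. The number of disjoint sweeps is thus at least
$$\lfloor N\eta_*/6\rfloor=\lfloor4H\log(N+1)\rfloor\ge M,$$
where we used $N\ge2H/\varepsilon$. Lemma 3 applies again. ∎

## 8 Analysis of the trade-off (proof of Theorem 2)

**Sufficiency.** If $1/\alpha+2/\beta\le1$, take $\omega=2/\beta<1$ in Theorem 3(a). Since $1/(1-\omega)\le\alpha$, its sample size condition follows from (5) for a suitable $p$.

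**Necessity.** Suppose a rule has exponents $(\alpha,\beta)$, and fix $0<\omega<\min\{1,2/\beta\}$. Let $H$ be large, and use the state and action sets of $\mathcal M_{d,J}$ with $16Jd\le H$. We first show that accuracy on an easy MDP forces the rule to be count-bounded.

*An easy MDP.* Let every transition be uniform on $\mathcal S$, and let $r(s,a)=1$ for odd $s$ and $0$ for even $s$. Then $V^\star(s)$ equals this reward plus a constant. Under the uniform law, its standard deviation is at least $2/5$.

For $t\ge1$, each pair equals $x_t$ with probability at least $H^{-2}$ given $\mathcal F_{t-1}$. Hence $t_{\mathsf{cover}}\le H^3$.

Because $\beta\omega/2<1$, condition (5) gives a constant $C_1$, independent of $H$, with the following property. For all integers $u\ge H^{C_1}$ and $t\in[u,2u]$, the event
$$\mathcal G_t=\{\|Q_t-Q^\star\|_\infty\le\varepsilon\},\qquad\varepsilon=u^{-\omega/2},$$
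has probability at least $1-u^{-3}$. We may assume $C_1\ge3/(1-\omega)$ and $\varepsilon\le1/8$.

*The rates must be small.* Fix a pair $x$. Put $\eta_*=F_x(2u\mathbf 1)$ and $\Delta_t=Q_t(x)-Q^\star(x)$. Suppose that $\eta_*\ge128\varepsilon^2$.

If $u\le t<2u$ and $x_t=x$, monotonicity gives $\eta_{t+1}\ge\eta_*$. The update is
$$\Delta_{t+1}=\Delta_t+\eta_{t+1}Y,\qquad Y=r(x)+\gamma V_t(s_{t+1})-Q_t(x).$$
On $\mathcal G_t$, the conditional mean of $Y$ is at most $2\varepsilon$ in absolute value. Its conditional standard deviation is at least $\gamma(2/5-\varepsilon)\ge1/4$. On $\mathcal G_t\cap\{x_t=x\}$ we therefore have
$$\mathbb E[\Delta_{t+1}^2-\Delta_t^2\mid\mathcal F_t,a_t]\ge\frac{\eta_{t+1}^2}{16}-4\eta_{t+1}\varepsilon^2\ge\frac{\eta_*^2}{32}.$$
This event has probability at least $1/(2H^2)$. The increment is zero if $x_t\ne x$, and it is always at least $-H^2$. Summing over $u\le t<2u$ gives
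$$\frac{u\,\eta_*^2}{64H^2}-\frac{H^2}{u^2}\le\mathbb E\Delta_{2u}^2\le u^{-\omega}+\frac{H^2}{u^3}.$$
Together with $\eta_*\ge128u^{-\omega}$, this implies $128u^{1-\omega}\le H^2$, contradicting $u\ge H^{C_1}$. Thus $F_x(2u\mathbf 1)<128u^{-\omega}$ for all $u\ge H^{C_1}$.

For smaller arguments we use $F_x\le1$. By monotonicity, $F_x(i\mathbf 1)\le H^{C_1+1}i^{-\omega}$ for every $i\ge1$. Since $K_t\ge K_t^{\min}\mathbf 1$, the rule is $(H^{C_1+1},\omega)$-count-bounded on every MDP with these state and action sets and this discount factor.

*The hard MDP.* Fix $J$, take $d=\lfloor H/(16J)\rfloor$, and let $H\to\infty$. Then $L$ is exponential in $H$, so every polynomial in $H$ is $L^{o(1)}$.

By Theorem 1, the error is at least $1/4$ with probability greater than $1/2$ at a time
$$T=L^{1+\omega+\cdots+\omega^{J-1}-o(1)}.$$
At this time, the right side of (5) with $\varepsilon=1/5$ and $\delta=1/2$ is at most $L^{\alpha+o(1)}$. Hence $\alpha\ge1+\omega+\cdots+\omega^{J-1}$.

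Letting $J\to\infty$ gives $\alpha\ge1/(1-\omega)$. Finally, let $\omega$ increase to $\min\{1,2/\beta\}$. We conclude that $\beta>2$ and $1/\alpha+2/\beta\le1$. ∎

## 9 Discussion

The linear cover-time dependence proved by Li et al. (2022) extends to adaptive exploration, but their way of removing the tuning does not. A large visit count shows that a pair was sampled often in the past. It says little about how often the pair is sampled once its target starts to change. Under greedy exploration these two frequencies can differ at every step along a path of value propagation, and the resulting delays multiply.

Our lower bounds break ties by action index and use a constant initial value strictly between $0$ and $H$. They do not cover random tie-breaking or the endpoint initializations, including $Q_0=0$ with nonnegative rewards. The fully optimistic case is especially interesting, since optimism attracts the trajectory toward entries that are out of date. It also remains open whether Theorem 2 holds for functions of the counts that are not monotone.

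## A Proofs of technical lemmas

### A.1 Proof of Lemma 1

We first prove by induction on $t$ that $v_t$ is nondecreasing in time, that $0\le v_t\le1$, and that
$$q_t(0,1)=0,\qquad q_t(n,1)\ge0,\qquad q_t(0,2)\le0,\qquad q_t(n,2)\le0.\tag{12}$$
We prove simultaneously that, for interior $s$,
$$0\le q_t(s,1)\le\gamma v_t(s-1),\qquad q_t(s,2)\le\big(\gamma v_t(s+1)-1/H\big)_+.\tag{13}$$

All these statements hold at time $0$. Assume they hold before an update. Every target is at most $1/H+\gamma=1$. There are five kinds of update.

- A restart has target at most $-1+\gamma<0$.
- Staying at $0$ has target $0$.
- Staying at $n$ has target $1/H+\gamma v(n)\ge v(n)=q(n,1)$.
- Moving left has a target at least as large as the current entry, by (13).
- Moving right has a target at least as large as the current entry whenever that entry is positive, by (13).

Thus (12) persists, the entries for action 1 do not decrease, and positive entries for action 2 do not decrease. It follows that $v$ does not decrease. The upper bounds in (13) persist because an update is a convex combination and their right sides do not decrease.

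Next, fix $t$. We show by induction on $s$ that $v_t(s-1)\le\gamma v_t(s)$. This holds for $s=1$ because $v_t(0)=0$. Suppose it holds for an interior $s$. If $v_t(s)=0$, the next inequality is immediate. If $v_t(s)>0$, then
$$q_t(s,1)\le\gamma^2v_t(s)<v_t(s),$$
and hence
$$v_t(s)=q_t(s,2)\le\gamma v_t(s+1)-1/H .$$
This completes the induction. It also proves that the front exists, that (b) holds, and that moving right is strictly greedy when $v_t(s)>0$. When $v_t(s)=0$, action 1 has value zero and is greedy by the tie-breaking rule. Together with (12), this gives (a).

Only one value changes at each step, and values never decrease, so the front moves left by at most one. If it moves to an interior $s$, then by (b) the entry $q(s,2)$ has just become positive. This proves (c). ∎

### A.2 Proof of Lemma 2

Consider a walk on $\mathbb Z$, started at $0$, that steps up with probability $1-\nu$ and down with probability $\nu$. It ever reaches $-i$ with probability $\kappa^{-i}$. Its expected time to reach $h\ge1$ is $h/(1-2\nu)\le2h$.

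Let $\mathcal B_h$ be the event that it reaches $h$ within $12h$ steps without first visiting $-1$. By Markov's inequality,
$$\mathbb P(\mathcal B_h)\ge1-\tfrac13-\tfrac16=\tfrac12.$$
Now exchange the two step probabilities. The probability of each path ending at $h$ is multiplied by $\kappa^{-h}$. For this adverse walk, $\mathcal B_h$ has probability at least $\kappa^{-h}/2$.

*(a)* If $s_t$ points right, all interior states to its right point right forever. If $s_t$ points left, Lemma 1(c) shows that all interior states up to $s_t$ point left until the trajectory steps to $s_t+1$. In either case, the displacement toward $s$ follows the first walk until it reaches $-1$ or $|s-s_t|$. Apply the bound on $\mathcal B_{|s-s_t|}$.

*(b)* At each interior state, a step toward $s$ has conditional probability at least $\nu$. Couple the trajectory with the adverse walk so that it steps toward $s$ whenever that walk steps up. On $\mathcal B_{|s-s_t|}$, the trajectory stays at interior states until it reaches $s$, and it reaches $s$ no later than the walk reaches $|s-s_t|$.

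*(c)* By (a), the trajectory is at $0$ or $n$ within $12n$ steps with probability at least $1/2$. Its next step is a restart to the specified checkpoint with probability $\nu/(2J)$. ∎

### A.3 Proof of Lemma 3

**Two envelopes.** Put $\theta=\varepsilon/(4H^2)$ and
$$g_\pm(y)=y\pm\theta(2H^2-y^2).$$
On $[0,H]$ these functions have derivatives in $[1/2,3/2]$. Define $Q^\pm=g_\pm(Q^\star)$ and $V^\pm=g_\pm(V^\star)$ entrywise. Then
$$V^\pm(s)=\max_aQ^\pm(s,a),\qquad\|Q^\pm-Q^\star\|_\infty\le\varepsilon/2.$$

For a transition from $x$ to $s'$, let
$$\zeta^\pm=\pm\big(r(x)+\gamma V^\pm(s')-Q^\pm(x)\big)+\theta H.$$
Let $\bar v$ and $\mathsf{Var}$ be the mean and variance of $V^\star(s')$. The Bellman equation reads $Q^\star(x)=(1-\gamma)Hr(x)+\gamma\bar v$. Convexity gives $Q^\star(x)^2\le H+\gamma\bar v^2$. For either sign,
$$\mathbb E\zeta^\pm=\theta\big(Q^\star(x)^2-\gamma\bar v^2-\gamma\mathsf{Var}-H\big)\le-\theta\gamma\mathsf{Var}.$$
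Also $|\zeta^\pm-\mathbb E\zeta^\pm|\le3H/2$, and the variance of $\zeta^\pm$ is at most $\frac94\gamma^2\mathsf{Var}$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb Ee^{\lambda\zeta^\pm}\le1\qquad\text{for }0\le\lambda\le\theta/4.\tag{14}$$

**Noise.** For each pair and sign, start a process at $W_0^\pm(x)=0$. If $x_{t-1}=x$ and $\eta_t\le\bar\eta$, set
$$W_t^\pm(x)=\big((1-\eta_t)W_{t-1}^\pm(x)+\eta_t\zeta_t^\pm\big)_+ ,$$
where $\zeta_t^\pm$ is evaluated on the observed transition. Otherwise leave the process unchanged.

Let $\lambda=\theta/(4\bar\eta)$. The rate $\eta_t$ is chosen before $s_t$ is drawn, so (14) applies conditionally with parameter $\lambda\eta_t$. Since $e^{y_+}\le1+e^y$ and $W\ge0$,
$$\mathbb Ee^{\lambda W_t^\pm(x)}\le1+\mathbb Ee^{\lambda W_{t-1}^\pm(x)}\le t+1.$$
We have $\lambda\theta H=2\iota$. By Markov's inequality and a union bound, $W_t^\pm(x)\le\theta H$ for all $t\le T$, all pairs and both signs, except with probability
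$$2|\mathcal X|T(T+1)e^{-2\iota}\le\delta/2 .$$
The rest of the argument is deterministic on this event.

**Comparison.** Let $t_0$ be as in the lemma. Set $Z_{t_0}\equiv H$, and for $t>t_0$ update only the entry $x=x_{t-1}$ by
$$Z_t(x)=(1-\eta_t)Z_{t-1}(x)+\eta_t\gamma\|Z_{t-1}\|_\infty.$$
We claim that, entrywise,
$$\pm(Q_t-Q^\pm)\le Z_t+W_t^\pm-\theta H\qquad(t_0\le t\le T).\tag{15}$$
At $t_0$, the left side is at most $H-\theta H^2$, so the claim holds.

Suppose it holds at time $t-1$. Since $W^\pm\le\theta H$, we have $\pm(V_{t-1}-V^\pm)\le\|Z_{t-1}\|_\infty$. At the updated pair, (2) gives
$$\begin{aligned}\pm(Q_t-Q^\pm)(x)&\le(1-\eta_t)\big(Z_{t-1}(x)+W_{t-1}^\pm(x)-\theta H\big)+\eta_t\big(\zeta_t^\pm-\theta H+\gamma\|Z_{t-1}\|_\infty\big)\\&\le Z_t(x)+W_t^\pm(x)-\theta H.\end{aligned}$$
This proves (15). Consequently $\|Q_T-Q^\star\|_\infty\le\varepsilon/2+\|Z_T\|_\infty$.

**Contraction.** The norm $\|Z_t\|_\infty$ is nonincreasing. Suppose it equals $z$ at the start of a sweep. Each update multiplies $(Z(x)-\gamma z)_+$ by at most $1-\eta_t$. At the end of the sweep, every entry is therefore at most
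$$\gamma z+e^{-1}(1-\gamma)z\le\Big(1-\frac1{2H}\Big)z.$$
After $M$ sweeps, $\|Z_T\|_\infty\le He^{-M/(2H)}\le\varepsilon/2$. ∎
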